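\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}[2]{\mathcal{H}(#1\,|\,#2)}
\newcommand{\Fi}[2]{\mathcal{I}(#1\,|\,#2)}
\newcommand{\one}{\mathbf{1}}
\newcommand{\LD}{P^{\mathrm{LD}}}
\newcommand{\Tone}{\mathrm{T_1H}}
\DeclareMathOperator{\dist}{d}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\law}{law}

\title{Finitely many slow modes: a Lichnerowicz theorem for positive curvature up to a defect}
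\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reversible Markov kernel that contracts the Wasserstein distance by a factor $K<1$ has no non-trivial spectrum outside $[-K,K]$. We determine what is left of this bound when the contraction holds only up to an additive defect, as in Ollivier's Problem O. Under one-step concentration and regularization assumptions, and without reversibility, it survives with the same constant up to finitely many exceptions: for each $r>K$, the number of eigenvalues of modulus at least $r$ is bounded independently of the dimension. For the Langevin dynamics of an $L$-log-Lipschitz perturbation of an $\alpha$-log-concave measure, we obtain $\lambda_N\ge\alpha(1-C(L^2/\alpha)N^{-1/3})$. The proofs rest on a linearization principle for defective entropy inequalities. This principle also gives the sharp form of the conjecture of Simon and H{\o}egh-Krohn proved by Miclo: a Markov operator bounded from $L^q$ to $L^p$ has essential norm at most $\sqrt{(q-1)/(p-1)}$ on $L^2$. Finally, we show that in general the defect cannot be removed by a bounded modification of the chain and of its state space.
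\end{abstract}

\tableofcontents

\section{Introduction}

Throughout, $P$ is a Markov kernel on a Polish space $(\Omega,\dist)$. We write $W_p$ for the Wasserstein distances, $\TV$ for total variation and $\KL{\nu}{\pi}$ for relative entropy. For a function $u\ge0$ on a probability space, $\Ent u=\int u\log u-\int u\,\log\int u$. The letter $c$ denotes positive universal constants.

\subsection{Curvature and spectrum}

By a theorem of Lichnerowicz, the non-zero eigenvalues of the Laplacian on a closed manifold with $\mathrm{Ric}\ge\alpha>0$ are at least $\alpha$. Ollivier \cite[Proposition 30]{Oll09} proved a version for Markov chains. If $P$ is reversible and $W_1(\delta_xP,\delta_yP)\le K\dist(x,y)$ with $K<1$, then, under a moment condition, its spectrum on centered functions lies in $[-K,K]$. He also proposed to disregard small scales by allowing a defect.

\begin{assumption}\label{ass:curv}
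For some $K\in(0,1)$ and $M\ge0$,
\[
W_1(\delta_xP,\delta_yP)\le K\dist(x,y)+M,\qquad x,y\in\Omega .
\]
\end{assumption}

Problem O in \cite{Oll10} asks which theorems on positive curvature extend to this setting. It also asks whether such a chain can be redefined on a discrete subset, in a reasonable way, so as to become positively curved. Pedrotti \cite{Ped26} recently addressed the first question for concentration of measure and for entropy-Wasserstein regularization, and deduced criteria for cutoff. In his estimates the rate $K$ is unchanged, and $M$ produces an additive error.

The Lichnerowicz bound cannot extend in that manner, since the defect leaves room for metastable wells, and each well produces an eigenvalue close to $1$. We will see that the rate $K$ nevertheless survives. The error appears in the \emph{number} of eigenvalues that violate the bound.

\subsection{Examples}

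Our examples are those of \cite{Ped26}. They are attached to a target $\pi\propto e^{-U}$ on $\R^d$ of the following kind.

\begin{assumption}\label{ass:loglip}
$U=V+H$ with $V,H\in C^2(\R^d)$, $\nabla^2V\succcurlyeq\alpha I_d$ for some $\alpha>0$, and $|\nabla H|\le L$.
\end{assumption}

\paragraph{Langevin dynamics}
Let $\LD_t$ be the semigroup of $dX_t=-\nabla U(X_t)\,dt+\sqrt2\,dB_t$. Let $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$ be the min-max eigenvalues of $-\Delta+\nabla U\cdot\nabla$ on $L^2(\pi)$. Many dimension-free estimates are known under Assumption \ref{ass:loglip} or related conditions at large distances. They include log-Sobolev inequalities \cite{AS94}, contraction in $W_1$ \cite{Ebe16} and in every $W_p$ \cite{Lu26}, and decaying reverse transport inequalities \cite{LMW25}. Their rates are limited by $\lambda_1$, which can be exponentially small in $L^2/\alpha$. Higher eigenvalues can be compared with Gaussian ones through Lipschitz transport maps \cite{BP24,Mil18}. That comparison loses an exponential factor as well, and it gives the same bound for $\lambda_d$ as for $\lambda_1$.

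\paragraph{Discrete-time samplers}
Fix $h>0$. The Langevin Monte Carlo algorithm moves from $x$ to a sample of $\mathcal N(x-h\nabla U(x),2hI_d)$, and is in general not reversible. The Proximal Sampler \cite{LST21} first draws $y\sim\mathcal N(x,hI_d)$, and then draws the new state from the density proportional to $\exp(-U(\cdot)-|\cdot-y|^2/2h)$. It is reversible with respect to $\pi$.

\subsection{Linearization and defective inequalities}

Spectral bounds are usually derived from entropy inequalities by linearization. If $\KL{\nu P}{\pi}\le\kappa\,\KL{\nu}{\pi}$ for all $\nu$, then taking $\nu=(1+\eps f)\pi$ with $\eps\to0$ shows that $P$ has norm at most $\sqrt\kappa$ on centered functions \cite{AG76}. Once a constant is added to the right-hand side, this argument gives nothing.

The same difficulty underlies the conjecture of Simon and H{\o}egh-Krohn \cite{SH72} that an ergodic, self-adjoint Markov operator which is bounded from $L^2$ to some $L^p$, $p>2$, has a spectral gap. Miclo \cite{Mic15} proved it by means of higher-order Cheeger inequalities, and extensions were given in \cite{Wan14,Glu20}. These works separate the essential spectrum from $1$. To our knowledge, they do not recover the constant that linearization gives in the absence of a defect.

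\subsection{Main results and organization}

In Section \ref{sec:entropy} we combine Assumption \ref{ass:curv} with weak forms of the one-step hypotheses of \cite{Ped26}, and show that entropy decays at rate $K^2$ until it reaches a constant level. In Section \ref{sec:lin} we prove that \emph{a defective entropy contraction can be linearized outside a subspace of bounded dimension, with an arbitrarily small loss in the constant} (Theorem \ref{thm:lin}). Our main result, Theorem \ref{thm:main}, follows: for every $r>K$,
\[
\#\{\text{eigenvalues of $P$ of modulus at least $r$}\}
\]
is bounded in terms of $r$ and the constants in the hypotheses alone. The threshold is optimal, since the Gaussian chain $X_{n+1}=KX_n+Z_n$ on $\R^d$ has the eigenvalue $K$ with multiplicity $d$. The sharp form of Miclo's theorem is a second consequence (Corollary \ref{cor:hyper}).

For reversible chains, Section \ref{sec:rev} gives an explicit count. High-dimensional spheres show that its growth as $r\downarrow K$ is of the right order. In Section \ref{sec:appl} we deduce that, under Assumption \ref{ass:loglip}, in every dimension and for all $N\ge1$,
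\begin{equation}\label{eq:intro}
\lambda_N\ \ge\ \alpha\left(1-e^{c(1+L^2/\alpha)}\Big(\frac{L^2}{\alpha N}\Big)^{1/3}\right).
\end{equation}
For $L=0$ this is the classical bound $\lambda_1\ge\alpha$. We also show that the slow part of the mixing window studied in \cite{Ped26} is carried by these few exceptional modes.

Section \ref{sec:counter} answers the second question of Problem O in the negative. We construct a reversible chain that satisfies Assumption \ref{ass:curv} and is at infinite distance from every positively curved chain.

\section{Defective entropy decay}\label{sec:entropy}

As in \cite{Ped26}, for $\mu$ with a finite first moment we write $\mu\in\Tone(A,B)$ if $W_1(\nu,\mu)\le\sqrt{2A\KL{\nu}{\mu}}+B$ for every $\nu$.

\begin{assumption}\label{ass:conc}
For some $A,B\ge0$, every $\delta_xP$ belongs to $\Tone(A,B)$.
\end{assumption}

\begin{assumption}\label{ass:reg}
For some $C,D\ge0$ and all $x,y$, we have $\KL{\delta_xP}{\delta_yP}\le C\dist(x,y)^2+D$.
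\end{assumption}

These are implied by Assumptions 2.3 and 3.1 of \cite{Ped26}. Some regularization is indispensable for counting eigenvalues, because the identity kernel on any space of diameter $M$ satisfies Assumptions \ref{ass:curv} and \ref{ass:conc}.

We use two facts from \cite[Theorem 2.4 and Lemma 2.5]{Ped26}. First, under Assumptions \ref{ass:curv} and \ref{ass:conc},
\begin{equation}\label{eq:local}
\delta_xP^n\in\Tone(A_*,B_*)\quad\text{for all }x,n,\qquad A_*=\frac{A}{1-K^2},\quad B_*=\frac{B+M}{1-K}.
\end{equation}
Second, this property passes to weak limits with a finite first moment.

Assumption \ref{ass:reg} calls for control in $W_2$. Since we allow additive errors, such control follows from control in $W_1$. The second assertion below is a form of the link between Gaussian concentration and non-tight Talagrand inequalities, cf.\ \cite{GRS11}.

\begin{lemma}\label{lem:upgrade}
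Let $\mu,\pi\in\Tone(A,B)$. If $\nu\le e^\ell\mu$ is a probability measure, then
\begin{equation}\label{eq:up1}
W_2(\nu,\pi)\le2W_1(\mu,\pi)+3\sqrt{A\ell}+4B+5\sqrt A .
\end{equation}
Moreover, for every probability measure $\nu$,
\begin{equation}\label{eq:up2}
W_2(\nu,\pi)\le5\sqrt{A\KL{\nu}{\pi}}+4B+10\sqrt A .
\end{equation}
\end{lemma}

\begin{proof}
We couple $\nu$ and $\pi$ in stages. At stage $j\ge0$, measures $\nu_j\le\nu$ and $\pi_j\le\pi$ of mass $2^{-j}$ remain to be coupled. Since $2^j\nu_j\le2^je^\ell\mu$ and $2^j\pi_j\le2^j\pi$,
\[
W_1(2^j\nu_j,2^j\pi_j)\le w_j:=W_1(\mu,\pi)+2B+\sqrt{2A\ell}+2\sqrt{2Aj\log2}.
\]
By Markov's inequality, we can couple exactly half of the remaining mass at distance at most $2w_j$. Hence $W_2^2(\nu,\pi)\le\sum_j2^{-j-1}(2w_j)^2$. Minkowski's inequality and $\sum_jj2^{-j-1}=1$ give \eqref{eq:up1}.

For \eqref{eq:up2}, let $\nu=\rho\pi$ have finite entropy. The function $g(t)=\pi(\rho>t)$ is a probability density on $(0,\infty)$, and $\nu=\int g(t)\,\pi(\cdot\,|\,\rho>t)\,dt$. Comparing $g$ with the density $(1+t)^{-2}$, we get
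\[
\int g\log\frac1g\le2\int g(t)\log(1+t)\,dt\le2\int\rho\log(1+\rho)\,d\pi\le2\KL{\nu}{\pi}+2 .
\]
Apply \eqref{eq:up1} to each $\pi(\cdot\,|\,\rho>t)$, with $\mu=\pi$ and $\ell=-\log g(t)$. The claim then follows from the convexity of $W_2^2$ and Minkowski's inequality.
\end{proof}

\begin{theorem}\label{thm:entropy}
Under Assumptions \ref{ass:curv}, \ref{ass:conc} and \ref{ass:reg}, $P$ has a unique invariant law $\pi$ with a finite first moment, and
\begin{equation}\label{eq:E}
\sqrt{\KL{\nu P^n}{\pi}}\le\Lambda K^n\sqrt{\KL{\nu}{\pi}}+m\qquad\text{for all $\nu$ and $n\ge0$},
\end{equation}
where $\Lambda=\max\{1,10\sqrt{CA_*}/K\}$ and $m=\sqrt C\,(14B_*+25\sqrt{A_*})+\sqrt D$.
\end{theorem}

\begin{proof}
Ergodicity follows from an argument of Harris type, cf.\ \cite{HMS11}. Set
\[
R=1+\frac{2M}{1-K},\qquad \eta=\tfrac12e^{-CR^2-D},\qquad \tau=1+\frac{2M}{\eta}.
\]
If $\dist(x,y)\le R$, the Bretagnolle--Huber inequality gives $\TV(\delta_xP,\delta_yP)\le1-\eta$. Therefore
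\[
(W_1+\tau\TV)(\delta_xP,\delta_yP)\le
\begin{cases}
K\dist(x,y)+(1-\eta/2)\tau&\text{if }\dist(x,y)\le R,\\
\frac{1+K}2\dist(x,y)+\tau&\text{otherwise.}
\end{cases}
\]
Both bounds are at most $K'(\dist(x,y)+\tau)$ for some $K'<1$. An optimal coupling for $W_1$ can leave the common mass of two measures in place. Consequently $P$ is a strict contraction for the complete metric $W_1+\tau\TV$ on laws with a finite first moment. Its fixed point $\pi$ is the limit of $\delta_xP^n$, so $\pi\in\Tone(A_*,B_*)$.

Iterating Assumption \ref{ass:curv} gives $W_1(\delta_xP^n,\delta_yP^n)\le K^n\dist(x,y)+B_*$. By \eqref{eq:local} and \eqref{eq:up1},
\[
W_2(\delta_xP^n,\delta_yP^n)\le2K^n\dist(x,y)+6B_*+5\sqrt{A_*}.
\]
Integrating along an optimal coupling of $\nu$ and $\pi$, and using \eqref{eq:up2}, we obtain
\[
W_2(\nu P^n,\pi)\le10K^n\sqrt{A_*\KL{\nu}{\pi}}+14B_*+25\sqrt{A_*}.
\]
Finally, $\KL{\nu P^{n+1}}{\pi}\le CW_2^2(\nu P^n,\pi)+D$ by joint convexity of relative entropy.
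\end{proof}

\section{Linearization in the presence of a defect}\label{sec:lin}

The metric plays no role in this section. Let $T$ be a Markov kernel between two Polish spaces, let $X\sim\pi$, and given $X$ let $X'\sim\delta_XT$. The adjoint of $T:L^2(\pi T)\to L^2(\pi)$ is given by $T^*f(X')=\E[f(X)\,|\,X']$, and it maps the density of $\nu$ to the density of $\nu T$. We let it act coordinatewise on vector-valued functions.

\begin{theorem}\label{thm:lin}
For $\kappa\in[0,1]$, $b\ge0$ and $\eps\in(0,1]$, there is $N_0=N_0(b,\eps)$ with the following property. If
\begin{equation}\label{eq:sdpi}
\KL{\nu T}{\pi T}\le\kappa\,\KL{\nu}{\pi}+b\qquad\text{for all }\nu,
\end{equation}
then the spectral projection of $TT^*$ on $[\kappa+\eps,\infty)$ has rank at most $N_0$.
\end{theorem}

To overcome the constant $b$, we need test measures with large entropy, to which the chain still responds linearly. A single eigenfunction does not provide them. If there are many eigenfunctions, however, we can observe all of them through Gaussian noise and use the posterior laws. These are the random tilts of stochastic localization \cite{Eld13,EM22}, here taken in spectral coordinates.

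\begin{lemma}\label{lem:channel}
Let $F\in L^2(\pi;\R^N)$ and $Y=F(X)+G$, where $G$ has the standard Gaussian law $\gamma$ and is independent of $(X,X')$. Let $\nu_Y=\law(X\,|\,Y)$ and $\Delta=\KL{\law Y}{\gamma}$. Then
\begin{equation}\label{eq:channel}
\E\,\KL{\nu_Y}{\pi}\le\tfrac12\|F\|_2^2,\qquad
\E\,\KL{\nu_YT}{\pi T}\ge\tfrac12\|T^*F\|_2^2-\Delta .
\end{equation}
Moreover, if $\tilde X$ is an independent copy of $X$,
\begin{equation}\label{eq:Delta}
\Delta\le\log\E\,e^{\langle F(X),F(\tilde X)\rangle},\qquad
\Delta\le\tfrac12\E\,|\nu_Y(F)|^2 .
\end{equation}
\end{lemma}

\begin{proof}
For $Z\in\{X,X'\}$, computing the mutual information of $Z$ and $Y$ in two ways gives
\[
\E\,\KL{\law(Z\,|\,Y)}{\law Z}=\E\,\KL{\law(Y\,|\,Z)}{\gamma}-\Delta .
\]
For $Z=X$, the expectation on the right equals $\frac12\|F\|_2^2$, which also bounds $\Delta$ by convexity. For $Z=X'$ it is at least $\frac12\|T^*F\|_2^2$. Indeed $\E[Y\,|\,X']=T^*F(X')$, and a law with mean $z$ has entropy at least $|z|^2/2$ relative to $\gamma$. Since $\law(X'\,|\,Y)=\nu_YT$, this proves \eqref{eq:channel}.

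The density of $Y$ relative to $\gamma$ is $q(y)=\int e^{\langle y,F\rangle-|F|^2/2}d\pi$, and $\nabla\log q(y)=\nu_y(F)$. The first bound in \eqref{eq:Delta} is Jensen's inequality $\Delta\le\log\int q^2d\gamma$. The second is the Gaussian log-Sobolev inequality.
\end{proof}

This lemma will handle the bounded part of $F$. Its tall peaks are handled by the next lemma, which is proved in Appendix \ref{app}. The division is in the spirit of the Kadec--Pe{\l}czy\'nski dichotomy \cite{KP62}.

\begin{lemma}\label{lem:peaks}
Under \eqref{eq:sdpi}, for every $\delta\in(0,1]$ there is $C_1=C_1(b,\delta)$ such that
\[
\|T^*f\|_2^2\le(\kappa+\delta)\|f\|_2^2+C_1\|f\|_1^2\qquad\text{for all non-negative }f\in L^2(\pi).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:lin}]
Let $f_1,\dots,f_N$ be orthonormal in the range of the projection, and put $F=N^{-1/2}(f_1,\dots,f_N)$. Then $\|F\|_2=1$ and $\|T^*F\|_2^2\ge\kappa+\eps$. Set
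\[
\delta=\frac\eps8,\qquad\tau=\frac{2+C_1(b,\delta)}{\delta},\qquad J=\lceil\delta^{-2}\rceil,\qquad R^2=\frac{2(b+1)}{\delta}.
\]
For some $j\in\{0,\dots,J-1\}$, the integral of $|F|^2$ over $\{\tau^j<|F|\le\tau^{j+1}\}$ is at most $\delta^2$. Define
\[
F_0=F\one_{\{|F|\le\tau^j\}},\qquad F_1=F\one_{\{|F|>\tau^{j+1}\}} .
\]
We have $\|F_1\|_1\le\tau^{-j-1}$ and $|T^*F_1|\le T^*|F_1|$. Lemma \ref{lem:peaks} and the bound $|T^*F_0|\le\tau^j$ therefore give
\begin{equation}\label{eq:F1}
\|T^*F_1\|_2^2\le\kappa\|F_1\|_2^2+2\delta,\qquad
2\,|\langle T^*F_0,T^*F_1\rangle_{L^2}|\le\frac2\tau\le\delta .
\end{equation}

Now apply Lemma \ref{lem:channel} to $RF_0$. The variable $Z=R^2\langle F_0(X),F_0(\tilde X)\rangle$ satisfies $|Z|\le R^2\tau^{2J}$. Since $\int F_0F_0^{\top}d\pi\preccurlyeq I_N/N$,
\[
\E Z^2=R^4\Big\|\int F_0F_0^{\top}d\pi\Big\|_{\mathrm{HS}}^2\le\frac{R^4}N .
\]
Thus $\Delta\le\E[e^Z-1]\le R^2N^{-1/2}\exp(R^2\tau^{2J})$. Suppose that $N\ge N_0:=R^4\exp(2R^2\tau^{2J})$, so that $\Delta\le1$. Averaging \eqref{eq:sdpi} over $\nu=\nu_Y$ and using \eqref{eq:channel}, we find
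\[
\|T^*F_0\|_2^2\le\kappa\|F_0\|_2^2+\frac{2(b+1)}{R^2}=\kappa\|F_0\|_2^2+\delta .
\]
Together with \eqref{eq:F1}, this yields $\|T^*(F_0+F_1)\|_2^2\le\kappa+4\delta$. Since $\|F-F_0-F_1\|_2\le\delta$ and $T^*$ is a contraction, we get $\|T^*F\|_2^2\le\kappa+7\delta<\kappa+\eps$, a contradiction.
\end{proof}

We can now prove the main result.

\begin{theorem}[Lichnerowicz bound up to a defect]\label{thm:main}
Let $P$ satisfy Assumptions \ref{ass:curv}, \ref{ass:conc} and \ref{ass:reg}, or more generally let $P$ have an invariant law $\pi$ for which \eqref{eq:E} holds. Then the essential spectral radius of $P$ on $L^2(\pi)$ is at most $K$. For each $r\in(K,1)$, the spectrum in $\{|z|\ge r\}$ consists of eigenvalues whose total algebraic multiplicity is bounded in terms of $r,K,\Lambda,m$ only.
\end{theorem}

\begin{proof}
It suffices to treat $P^*$. Choose $n\ge1$ with $2\Lambda^2K^{2n}\le r^{2n}/8$. By \eqref{eq:E}, the kernel $T=P^n$ satisfies \eqref{eq:sdpi} with $\kappa=r^{2n}/8$ and $b=2m^2$. By Theorem \ref{thm:lin} with $\eps=\kappa$, the operator $T^*$ has norm at most $r^n/2$ on a closed subspace of codimension at most $N_0$. The same holds after complexification. In particular, the essential spectral radius of $P^*$ is less than $r$, and the spectral subspace $E$ associated with $\{|z|\ge r\}$ has some finite dimension $N$.

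All singular values of the restriction $T^*|_E:E\to E$ are at most $1$, and at most $N_0$ of them exceed $r^n/2$. Hence
\[
r^{nN}\le|\det(T^*|_E)|\le(r^n/2)^{N-N_0},
\]
which means that $N\le N_0(1+n\log_2(1/r))$.
\end{proof}

\begin{corollary}\label{cor:hyper}
Let $P$ be a Markov kernel with invariant law $\pi$. Suppose that $\|P\|_{L^q(\pi)\to L^p(\pi)}\le C_0$ for some $1<q<p<\infty$. Then the essential norm of $P$ on $L^2(\pi)$ satisfies
\[
\|P\|_{\mathrm{ess}}\le\sqrt{\frac{q-1}{p-1}} .
\]
More precisely, for $s^2>\frac{q-1}{p-1}$, the spectral projection of $P^*P$ on $[s^2,\infty)$ has rank bounded in terms of $p,q,s,C_0$ only.
\end{corollary}

\begin{proof}
We may assume $s^2\le1$. Let $\boldsymbol\pi$ be the law of $(X_0,X_1)$ for the stationary chain. Set $a_0=1-1/p$, $a_1=1/q$ and $\kappa=1/(a_0+a_1)<1$. Let $\boldsymbol\nu$ have finite entropy relative to $\boldsymbol\pi$, with marginals $\rho_0\pi$ and $\rho_1\pi$. H\"older's inequality and the hypothesis give $\int\rho_0^{a_0}P(\rho_1^{a_1})\,d\pi\le C_0$. By the variational formula for entropy,
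\[
a_0\Ent\rho_0+a_1\Ent\rho_1\le\KL{\boldsymbol\nu}{\boldsymbol\pi}+\log C_0 .
\]
After multiplication by $\kappa$, this is \eqref{eq:sdpi} for the kernel $T$ that sends $(x_0,x_1)$ to $(i,x_i)$ with probability $\kappa a_i$, $i\in\{0,1\}$.

To $g$ in the range of the projection, associate the function $G$ with $G(0,\cdot)=\frac pqPg$ and $G(1,\cdot)=g$. This map is linear and injective, and $\|G\|_2\le\frac pq\|g\|_2$. Expanding the squares,
\[
\|TG\|_2^2-\kappa\|G\|_2^2=\frac{\kappa^2}{q^2}\Big((p-1)\|Pg\|_2^2-(q-1)\|g\|_2^2\Big)
\ge\frac{\kappa^2\big((p-1)s^2-(q-1)\big)}{p^2}\,\|G\|_2^2 .
\]
The operators $T^*T$ and $TT^*$ are unitarily equivalent away from their kernels, so Theorem \ref{thm:lin} bounds the dimension of the space of such $G$.
\end{proof}

\begin{remark}
By Nelson's theorem \cite{Nel73}, equality holds for the infinite-dimensional Ornstein--Uhlenbeck semigroup at the time $t$ with $e^{-2t}=\frac{q-1}{p-1}$. The corollary shows in particular that $1$ is isolated in the spectrum, which recovers Miclo's theorem.
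\end{remark}

\section{Counting slow modes of reversible chains}\label{sec:rev}

The number $N_0$ above is very large, and reversibility allows a much better count. In this section, $P$ is reversible with respect to $\pi$ and satisfies \eqref{eq:E} for some $K\in(0,1)$, $\Lambda\ge1$ and $m\ge0$. We write
\[
\Gamma=\exp\big(c\,\Lambda^2(1+m^2)/K\big),
\]
where the universal constant $c$ may increase from line to line. Fix $\theta\in(0,1)$, put $r=K^\theta$, and let $\Pi$ be the spectral projection of $P$ on $\{|z|\ge r\}$.

\begin{theorem}\label{thm:rev}
The space of centered functions in the range of $\Pi$ has dimension
\[
N\le\Gamma\,\Lambda^{4/(1-\theta)}\,\frac{m^2}{(1-\theta)^3}.
\]
\end{theorem}

The gain comes from the fact that slow modes are sub-Gaussian, uniformly in $\theta$.

\begin{lemma}\label{lem:slow}
For every centered unit vector $f$ in the range of $\Pi$, every $s\in\R$ and every $\nu$ of finite entropy,
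\begin{equation}\label{eq:subg}
\log\int e^{sf}d\pi\le\Gamma s^2,\qquad\nu(f)^2\le\Gamma\,\KL{\nu}{\pi}.
\end{equation}
Moreover, for every bounded probability density $\rho$ and $n\ge0$,
\begin{equation}\label{eq:fast}
\|(I-\Pi)P^n\rho\|_1\le\Gamma r^n(1+\Ent\rho).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: a splitting.} Let $k\ge1$, $S=P^k$ and $\sigma=r^k$, and suppose that
\begin{equation}\label{eq:adm}
2\Lambda^2K^{2k}\le\kappa\le\sigma/4 .
\end{equation}
Put $\ell=(2m^2+1)/\kappa\ge1$. For bounded $u\ge0$, define $[u]=\Ent u+\ell\int u$, and split $Su=v+u'$, where $u'=Su\,\one_{\{Su>e^\ell\int u\}}$. We claim that
\[
\|v\|_2\le e^{\ell/2}[u],\qquad[u']\le2\kappa[u].
\]
By homogeneity, assume $\int u=1$. The first bound follows from $v\le e^\ell$ and $\int v\le1$. For the second, $x\log x\ge-1/e$ gives
\[
\ell\int u'\le\int u'\log u'\le\Ent Su+\frac1e,\qquad\Ent u'\le\Ent Su+\frac2e .
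\]
By \eqref{eq:E}, $\Ent Su\le\kappa\Ent u+2m^2$, so $[u']\le2(\Ent Su+1)\le2\kappa[u]$.

Starting from $u_0=u$ and splitting $Su_{j-1}=v_j+u_j$ repeatedly, we obtain
\begin{equation}\label{eq:split}
S^lu=\sum_{j=1}^lS^{l-j}v_j+u_l,\qquad
\|v_j\|_2\le e^{\ell/2}(2\kappa)^{j-1}[u],\qquad[u_l]\le(2\kappa)^l[u].
\end{equation}
Also $\|u_l\|_\infty\le\|u\|_\infty$. On the range of $\Pi$, the operator $S$ has an inverse of norm at most $1/\sigma$. Hence
\begin{equation}\label{eq:proj}
\|\Pi u\|_2\le\frac{2e^{\ell/2}}{\sigma}[u]+\sigma^{-l}\|\Pi u_l\|_2 .
\end{equation}

\emph{Step 2: removing the remainder.} We use \eqref{eq:proj} twice. Since $r>K$, the choice $\kappa=\sigma^2/4$ satisfies \eqref{eq:adm} for large $k$. Then $\|u_l\|_2^2\le\|u\|_\infty(\sigma^2/2)^l[u]$, so the remainder tends to $0$ as $l\to\infty$. This proves that
\begin{equation}\label{eq:apriori}
\|\Pi u\|_2\le C'\Big(\Ent u+\int u\Big)
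\end{equation}
for all bounded $u\ge0$, with some finite $C'$.

Next, let $k$ be the least integer with $K^k\le1/(8\Lambda^2)$, and let $\kappa=\sigma/4$. Then \eqref{eq:adm} holds, $\sigma\ge K/(8\Lambda^2)$ and $\ell\le32\Lambda^2(2m^2+1)/K$. By \eqref{eq:apriori}, the remainder in \eqref{eq:proj} is now at most $C'2^{-l}[u]$. Letting $l\to\infty$ shows that \eqref{eq:apriori} holds with $C'=\Gamma$.

With the same parameters, \eqref{eq:split} for $u=\rho$ gives
\[
\|(I-\Pi)S^l\rho\|_1\le\sum_{j=1}^l\sigma^{l-j}\|v_j\|_2+\|u_l\|_1+\|\Pi u_l\|_2\le\Gamma\sigma^l(1+\Ent\rho).
\]
Taking $l=\lfloor n/k\rfloor$ proves \eqref{eq:fast}, because $P$ contracts $L^1(\pi)$ and $\sigma^l\le r^n/\sigma$.

\emph{Step 3: Gaussian tails.} Let $n\ge0$ be the least integer with $K^{2n}\Ent\rho\le1$. Then $\Ent P^n\rho\le(\Lambda+m)^2$, and
\[
\|\Pi\rho\|_2^2\le K^{-2n}\|\Pi P^n\rho\|_2^2\le\Gamma(1+\Ent\rho).
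\]
Keep this value of $\Gamma$. The variational formula, in which bounded densities suffice, yields $\log\int e^{sf}d\pi\le1+\Gamma s^2/4$. For $|s|\ge s_0:=\Gamma^{-1/2}$, this is at most $\frac54\Gamma s^2$. For $|s|\le s_0$, since $f$ is centered,
\[
\int e^{sf}d\pi\le1+\frac{s^2}{s_0^2}\int e^{s_0|f|}d\pi\le1+2e^{5/4}\Gamma s^2 .
\]
Thus $\log\int e^{sf}d\pi\le7\Gamma s^2$ for all $s$, and by duality $\nu(f)^2\le28\Gamma\,\KL{\nu}{\pi}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rev}]
We may assume $m>0$, as the case $m=0$ follows by a limit. Let $f_1,\dots,f_N$ be centered and orthonormal in the range of $\Pi$. For $R>0$ and $n\ge1$, apply Lemma \ref{lem:channel} to $T=P^n$ and $F=R\sqrt{2/N}\,(f_1,\dots,f_N)$. Then $\E\,\KL{\nu_Y}{\pi}\le R^2$. Since \eqref{eq:subg} applies to every unit vector in the span of the $f_i$,
\[
\Delta\le\frac{R^2}N\,\E\sum_{i=1}^N\nu_Y(f_i)^2\le\frac{\Gamma R^4}N .
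\]
By \eqref{eq:channel}, \eqref{eq:E} and Minkowski's inequality,
\begin{equation}\label{eq:master}
r^{2n}\le\Big(\Lambda K^n+\frac mR\Big)^2+\frac{\Gamma R^2}N .
\end{equation}
Let $n$ be the least integer with $K^n\le e^{-1}\Lambda^{-1/(1-\theta)}$. Then
\[
\delta:=r^n-\Lambda K^n\ge r^n\big(1-e^{-(1-\theta)}\big)\ge\tfrac12r^n(1-\theta),\qquad r^{-n}\le\frac eK\Lambda^{1/(1-\theta)} .
\]
With $R=2m/\delta$, the bracket in \eqref{eq:master} equals $r^n-\delta/2$. Hence $\Gamma R^2/N\ge r^n\delta/2$, that is,
\[
N\le\frac{8\Gamma m^2}{r^n\delta^3}\le\frac{64\,\Gamma m^2}{r^{4n}(1-\theta)^3}.\qedhere
\]
\end{proof}

\section{Applications}\label{sec:appl}

\subsection{Langevin dynamics}

\begin{theorem}\label{thm:LD}
Under Assumption \ref{ass:loglip}, for every $\theta\in(0,1)$,
\[
\#\{i\ge1:\lambda_i\le\theta\alpha\}\le e^{c(1+L^2/\alpha)}\,\frac{L^2}{\alpha(1-\theta)^3}.
\]
In particular, \eqref{eq:intro} holds.
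\end{theorem}

\begin{proof}
We check \eqref{eq:E} with $\Lambda=1$, by a perturbation argument in the manner of \cite{AS94}. Let $\pi_0\propto e^{-V}$, and write $\Fi{\nu}{\pi}=\int|\nabla\log\frac{d\nu}{d\pi}|^2d\nu$. The Bakry--\'Emery criterion and Herbst's argument \cite[Chapter 5]{BGL14} give
\[
2\alpha\KL{\nu}{\pi_0}\le\Fi{\nu}{\pi_0},\qquad\log\int e^{s(H-\pi_0(H))}d\pi_0\le\frac{s^2L^2}{2\alpha}.
\]
The second inequality implies $\nu(H)-\pi_0(H)\le L\sqrt{2\KL{\nu}{\pi_0}/\alpha}$, and so
\[
\KL{\nu}{\pi}=\KL{\nu}{\pi_0}+\nu(H)+\log\int e^{-H}d\pi_0\le\Big(\sqrt{\KL{\nu}{\pi_0}}+\frac L{\sqrt{2\alpha}}\Big)^2 .
\]
Since $\sqrt{\Fi{\nu}{\pi_0}}\le\sqrt{\Fi{\nu}{\pi}}+L$, we obtain
\begin{equation}\label{eq:dlsi}
\sqrt{2\alpha\KL{\nu}{\pi}}\le\sqrt{\Fi{\nu}{\pi}}+2L .
\end{equation}
Suppose that $d\nu/d\pi$ is bounded above and away from zero. Set $y_t=\KL{\nu\LD_t}{\pi}^{1/2}$ and $m=L\sqrt{8/\alpha}$. While $y_t>0$, the entropy dissipation formula and \eqref{eq:dlsi} give
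\[
y_t'=-\frac{\Fi{\nu\LD_t}{\pi}}{2y_t}\le-\alpha\,\frac{(y_t-m/2)_+^2}{y_t}\le-\alpha(y_t-m).
\]
Thus $y_t\le e^{-\alpha t}y_0+m$. This extends to all $\nu$ by truncation and lower semicontinuity. Now apply Theorem \ref{thm:rev} to $\LD_{1/\alpha}$, with $K=1/e$ and $\Lambda=1$.
\end{proof}

Convexity of $V$ was used only through the log-Sobolev inequality for $\pi_0$. The next two examples test the dependence on the parameters.

\begin{example}[Gaussian mixtures]
The factor $e^{cL^2/\alpha}$ is necessary. Let $\pi=\frac1d\sum_{i=1}^d\mathcal N(Le_i,I_d)$ with $L>1$. Assumption \ref{ass:loglip} holds with $V=|x|^2/2$ and $H=-\log\sum_ie^{Lx_i}$. Consider the functions
\[
\varphi_i(x)=\min\Big\{1,\big(x_i-\max_{j\ne i}x_j\big)_+\Big\}.
\]
They are positive on disjoint sets, and $\sum_i|\nabla\varphi_i|^2\le2$ almost everywhere. Outside a set of measure at most $\eta=d\,e^{-(L-1)^2/4}$, one of them equals $1$ and all their gradients vanish. By symmetry and the min-max principle, $\lambda_{d-1}\le2\eta/(1-\eta)$ if $\eta<1$. For $d=\lfloor e^{L^2/8}\rfloor$, this bound is exponentially small in $L^2$.
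\end{example}

\begin{example}[Spheres]
Both types of growth as $\theta\to1$ in Theorem \ref{thm:rev} do occur. On the $d$-dimensional sphere with $\mathrm{Ric}=1$, the eigenvalue $d/(d-1)$ has multiplicity $d+1$. Moreover, entropy and Fisher information satisfy $2\mathcal H\le d\log(1+\mathcal I/d)$ \cite[Theorem 6.8.1]{BGL14}. Take $\frac2{d-1}\le\eps\le1$, $\alpha=1+\eps$ and $\theta=1-\eps/4$. Then $d/(d-1)\le\theta\alpha$, so $N>d$ for the heat kernel at time $1/\alpha$, with $K=1/e$.

If $\mathcal I\ge3\eps d$, the inequality $\log(1+z)\le z/\sqrt{1+z}$ gives $2\alpha\mathcal H\le\mathcal I$. Otherwise, $\sqrt{2\alpha\mathcal H}\le\sqrt{\alpha\mathcal I}\le\sqrt{\mathcal I}+\frac\eps2\sqrt{3\eps d}$. As in the preceding proof, \eqref{eq:E} follows with $\Lambda=1$ and $m^2=\frac32\eps^3d$. Hence
\[
N>\frac{m^2}{96(1-\theta)^3}.
\]
The choice $\eps=d^{-1/3}$ keeps $m$ fixed, so the exponent $3$ is optimal.

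The same entropy inequality shows that, along the heat flow, $\mathcal H_t\le e^{-2t}\mathcal H_0$ and $e^{2t}(1-e^{-2\mathcal H_t/d})$ is non-increasing. In particular $\mathcal H_t\le1$ once $e^{2t}\ge d$. So \eqref{eq:E} also holds with $m=1$ and $\Lambda=d^{\eps/2}$, and then $N>\Lambda^{1/(2(1-\theta))}$. The choice $\eps=2\log\Lambda/\log d$ realizes any fixed $\Lambda>1$.
\end{example}

We turn to mixing times. The width of the mixing window is bounded in \cite{Ped26} through $1/\lambda_1$, and in \cite{PS26} through a local Poincar\'e constant. Both quantities can be exponential in $L^2/\alpha$. The next result shows that, after a time only \emph{linear} in $1+L^2/\alpha$, the relaxation is described by a dimension-free number of exponentials.

\begin{corollary}
Let Assumption \ref{ass:loglip} hold with $\nabla^2V$ bounded, and fix $x\in\R^d$, $\eps\in(0,\frac12)$ and $\theta\in(0,1)$. Put $\mu_t=\delta_x\LD_t$ and
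\[
t_0=\inf\{t:\TV(\mu_t,\pi)\le1-\eps\}+1/\alpha .
\]
Let $f_1,\dots,f_N$ be orthonormal eigenfunctions for the eigenvalues counted in Theorem \ref{thm:LD}. Then, for all $s\ge0$,
\[
\Big\|\frac{d\mu_{t_0+s}}{d\pi}-1-\sum_{i=1}^Ne^{-\lambda_is}\mu_{t_0}(f_i)f_i\Big\|_{L^1(\pi)}\le C_\eps\,e^{c(1+L^2/\alpha)}e^{-\theta\alpha s},
\]
where $C_\eps$ depends only on $\eps$.
\end{corollary}

\begin{proof}
The proof of \cite[Theorem 4.3]{Ped26} shows that $\KL{\mu_{t_0}}{\pi}\le C_\eps(1+L^2/\alpha)$. The $f_i$ have exponential moments by \eqref{eq:subg}, so \eqref{eq:fast} extends by truncation to densities of finite entropy. Apply it to $d\mu_{t_0}/d\pi$, with $P=\LD_{1/\alpha}$ and $n=\lfloor\alpha s\rfloor$. For the remaining time, use contraction in $L^1(\pi)$.
\end{proof}

\subsection{Discrete-time samplers}

\begin{corollary}
Under Assumption \ref{ass:loglip}, consider either of the following chains:
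\begin{enumerate}
\item the Proximal Sampler, with $K=1/(1+\alpha h)$;
\item Langevin Monte Carlo, with $K=1-\alpha h$, assuming $\nabla^2V\preccurlyeq\beta I_d$ and $h<1/\beta$.
\end{enumerate}
For each $r\in(K,1)$, its spectrum in $\{|z|\ge r\}$, on the $L^2$ space of its invariant law, consists of eigenvalues whose total multiplicity is bounded in terms of $\alpha,L,h,r$ only.
\end{corollary}

\begin{proof}
In both cases, Assumption \ref{ass:curv} holds with $M=2Lh$ by \cite[Lemma 1.5]{Ped26}. For the Proximal Sampler, Assumption \ref{ass:conc} holds with $A=1/\alpha$ and $B=6L/\alpha$ by \cite[Corollary 2.7]{Ped26}. Data processing gives Assumption \ref{ass:reg} with $C=1/(2h)$ and $D=0$.

For Langevin Monte Carlo, the transition laws are Gaussian, so we may take $A=2h$ and $B=0$. Their means differ by at most $|x-y|+2Lh$, so we may take $C=1/(2h)$ and $D=2L^2h$. Theorem \ref{thm:main} applies in both cases.
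\end{proof}

\section{A defect that cannot be removed}\label{sec:counter}

The second question of Problem O leaves open which modifications of a chain are reasonable. We allow every modification of bounded size, including changes of the space and of its metric. A kernel $Q$ on a Polish space $(\Omega',\dist')$ is an \emph{$R$-approximation} of $P$ if there is a Borel map $\phi:\Omega'\to\Omega$, with every point of $\Omega$ within distance $R$ of a point of its image, such that
\[
|\dist(\phi(y),\phi(y'))-\dist'(y,y')|\le R,\qquad W_1\big(\phi_\#(\delta_yQ),\delta_{\phi(y)}P\big)\le R
\]
for all $y,y'\in\Omega'$. Chains on nets correspond to the case where $\phi$ is an inclusion.

Under Assumption \ref{ass:reg}, the proof of Theorem \ref{thm:entropy} shows that the metric $\dist+\tau\one_{\{x\ne y\}}$ makes $P$ positively curved, although with very small curvature. In general, nothing of the kind is possible.

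\begin{theorem}\label{thm:counter}
Let $K\in(0,1)$, $M>0$ and $1\le p<\infty$. There is an irreducible reversible chain $P$ on a countable Polish space such that
\[
W_p(\delta_xP,\delta_yP)\le K\dist(x,y)+M\qquad\text{for all }x,y,
\]
and with the following property. For all $R<\infty$ and $K'<1$, no $R$-approximation $Q$ of $P$ satisfies $W_1(\delta_yQ,\delta_{y'}Q)\le K'\dist'(y,y')$ for all $y,y'$.
\end{theorem}

We use the classical obstruction to embedding expanders in $\ell^1$, see \cite{HLW06}. There are arbitrarily large connected $3$-regular graphs such that every map $\xi$ from the vertex set $\mathsf V$ to $\ell^1$ satisfies
\begin{equation}\label{eq:exp}
\frac1{|\mathsf V|^2}\sum_{u,v}\|\xi_u-\xi_v\|_1\le c\max_{u\sim v}\|\xi_u-\xi_v\|_1 .
\end{equation}

\begin{proof}
By scaling, we may take $M=3$.

\emph{Step 1: the space.} For $n\ge1$, choose a graph satisfying \eqref{eq:exp}, with vertex set $\mathsf V_n$ and graph distance $\varrho_n$. Take it so large that at least half of the pairs $(u,v)$ are \emph{far}, by which we mean $K^{n+1}\varrho_n(u,v)\ge n^{p+1}$.

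The space $\Omega$ is the disjoint union of a layer $\{o\}$ and of layers $\mathsf V_n\times\{j\}$, for $n\ge1$ and $0\le j\le n+1$. Within a layer, the distance is
\[
K^j\varrho_n(u,v)\quad(j\le n),\qquad\qquad K^{n+1}\varrho_n(u,v)+n\one_{\{u\ne v\}}\quad(j=n+1).
\]
Let $h_n\ge n^{p+1}$ be the diameter of the last layer $\mathsf V_n\times\{n+1\}$. Define heights by $h(o)=0$ and $h(v,j)=K^{j-n-1}h_n$ for $v\in\mathsf V_n$. For points in different layers, set $\dist(x,y)=h(x)+h(y)$. The diameter of each layer is at most its height, so $\dist$ is a metric. Bounded sets are finite.

\emph{Step 2: a first chain.} Let $P_0$ send $(v,j)$ to $(v,j+1)$ for $j<n$. Let it send $(v,n)$ to $(v,n+1)$ with probability $n^{-p}$, and to $o$ otherwise. All other points are sent to $o$. Then
\begin{equation}\label{eq:P0}
W_p(\delta_xP_0,\delta_yP_0)\le K\dist(x,y)+1 .
\end{equation}
For points in different layers, this holds because each step multiplies heights by at most $K$. Within a layer, use the same randomness for both points. The defect arises only for $j=n$, where it is $(n^{-p})^{1/p}n=1$.

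\emph{Step 3: the obstruction.} Suppose that an $R$-approximation $Q$ of $P_0$ contracts $W_1$ by a factor $K'<1$. Fix $n>R$. For $v\in\mathsf V_n$, choose $y_v$ with $\dist(\phi(y_v),(v,0))\le R$, and set
\[
\mu_v=\phi_\#(\delta_{y_v}Q^{n+1}),\qquad\xi_v(w)=n^p\,\mu_v(\{(w,n+1)\}),\quad w\in\mathsf V_n .
\]
If $u\sim v$, then $W_1(\delta_{y_u}Q^{n+1},\delta_{y_v}Q^{n+1})\le(K')^{n+1}(1+3R)$. A point of the last layer is at distance at least $n$ from every other point of $\Omega$. Hence $\dist'(y,y')\ge n-R$ whenever $\phi(y)\ne\phi(y')$ and one of these images lies in that layer. It follows that
\begin{equation}\label{eq:edges}
\max_{u\sim v}\|\xi_u-\xi_v\|_1\le\frac{2n^p(K')^{n+1}(1+3R)}{n-R}\xrightarrow[n\to\infty]{}0 .
\end{equation}

On the other hand, let $e_k=W_1(\phi_\#(\delta_{y_v}Q^k),\delta_{(v,0)}P_0^k)$. Then $e_0\le R$, and \eqref{eq:P0} gives $e_{k+1}\le Ke_k+R+1$. Therefore
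\[
W_1\big(\mu_v,\ n^{-p}\delta_{(v,n+1)}+(1-n^{-p})\delta_o\big)\le R':=\frac{R+1}{1-K}.
\]
The function $\psi_v=\big(1-n^{-p-1}\dist(\cdot,(v,n+1))\big)_+$ is $n^{-p-1}$-Lipschitz and vanishes outside the last layer. If $(u,v)$ is far, it also vanishes at $(u,n+1)$, and so
\[
\|\xi_u-\xi_v\|_1\ge n^p\big(\mu_v(\psi_v)-\mu_u(\psi_v)\big)\ge1-\frac{2R'}n .
\]
For large $n$, this contradicts \eqref{eq:exp} and \eqref{eq:edges}.

\emph{Step 4: reversibility.} List $\Omega=\{x_0=o,x_1,\dots\}$ by non-decreasing height. Put $w(x_0)=1$ and $w(x_i)=\frac12w(x_{i-1})(2h(x_i))^{-p}$. Then $w$ is summable, and
\[
\sum_{l>i}w(x_l)(2h(x_l))^p\le w(x_i).
\]
Let $P$ be the random walk with conductances $w(x)P_0(x,y)+w(y)P_0(y,x)$. It is irreducible and has a reversible probability measure. The law $\delta_xP$ is a mixture of $\delta_xP_0$ and of jumps to points $y$ of greater height, each having probability at most $w(y)/w(x)$. Such a point $y$ is within distance $2h(y)$ of every point in the support of $\delta_xP_0$. Hence $W_p(\delta_xP,\delta_xP_0)\le1$.

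It follows that $P$ satisfies \eqref{eq:P0} with defect $3$. Every $R$-approximation of $P$ is an $(R+1)$-approximation of $P_0$, so Step 3 concludes the proof.
\end{proof}

\begin{remark}
We leave three points open. We do not know whether Assumption \ref{ass:conc} can be dropped from Theorem \ref{thm:main} for reversible chains. The exponent $1/3$ in \eqref{eq:intro} is optimal under \eqref{eq:dlsi}, but it might be improvable under the more specific Assumption \ref{ass:loglip}. Finally, Theorem \ref{thm:counter} does not cover $p=\infty$.
\end{remark}

\appendix
\section{The estimate for tall peaks}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:peaks}]
By homogeneity, assume $\|f\|_1=1$. Put
\[
\eta=\frac\delta4,\qquad\ell=\frac{b+5/2+\log(1/\eta)}{\eta},\qquad t_0=\frac{e^\ell}\eta .
\]
For $t\ge t_0$, let $u=(f-t)_+$, $v=T^*u$ and $a=\int u=\int v\le1$. If $a>0$, then $\ell_t:=\log(\eta t/a)\ge\ell$. By \eqref{eq:sdpi},
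\begin{align*}
\ell_t\int_{\{v>\eta t\}}v&\le\int v\log_+\frac va\le\Ent v+a\\
&\le\kappa\Ent u+(b+1)a=\kappa a\ell_t+\kappa\int u\log\frac u{\eta t}+(b+1)a .
\end{align*}
We have $T^*f\le t+v$, and $\kappa\log\frac u{\eta t}\le\log\frac f{\eta t}$ on $\{f>t\}$. It follows that
\[
\int\big(T^*f-(1+\eta)t\big)_+\le\int(f-t)_+\Big(\kappa+\frac{b+1+\log(1/\eta)+\log(f/t)}{\ell}\Big).
\]
This also holds when $a=0$. Integrate over $t\ge t_0$, using
\[
\int_0^z(z-t)\,dt=\frac{z^2}2,\qquad\int_0^z(z-t)\log\frac zt\,dt=\frac{3z^2}4 .
\]
The result is
\[
\big\|(T^*f-2t_0)_+\big\|_2^2\le(1+\eta)(\kappa+\eta)\|f\|_2^2\le(\kappa+\delta)\|f\|_2^2 .
\]
Finally, $z^2\le(z-2t_0)_+^2+4t_0z$ for $z\ge0$, and $\int T^*f=1$. The lemma follows with $C_1=4t_0$.
\end{proof}

\end{document}
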